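\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\T}{\top}
\newcommand{\pvec}{\boldsymbol{\theta}}
\newcommand{\pvecemp}{\widehat{\pvec}}
\newcommand{\pvecbest}{\pvec^{\star}}
\newcommand{\yvec}{\boldsymbol{y}}
\newcommand{\rvec}{\boldsymbol{r}}
\newcommand{\wvec}{\boldsymbol{w}}
\newcommand{\basis}{\boldsymbol{\phi}}
\newcommand{\loss}{\mathcal{R}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Regularized Spatial Poisson Models:\\
A Short Proof of the Out-of-Sample Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson model fitted to spatial counts with a weighted $\ell_1$ penalty
predicts almost as well as the best model in its class, whether or not the
counts are Poisson. In this paper, we give a short proof of this theorem of
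Osama, Zachariah and Stoica, with the same constants. We absorb the noise into
the penalty, and bound the probability of failure using one polynomial whose
mean is known exactly. No duality argument or concentration theorem is invoked.
The proof also sharpens the stated guarantee for the weights used in practice.
\end{abstract}

\section{Introduction}

Counts of events in spatial regions are often predicted by a log-linear Poisson
model. Since real counts seldom follow this model, it matters what can be
guaranteed when it is wrong. Osama, Zachariah and Stoica \cite[thm.~1]{osama}
gave such a guarantee for a regularized likelihood criterion, assuming only that
the counts are independent and bounded.

Their result is of the same type as the `slow rate' bounds for the lasso
\cite{klt}, for which a short derivation can be found in \cite[sec.~3]{lyg}.
Related bounds in Kullback-Leibler divergence are available for misspecified
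generalized linear models \cite{rigollet}, for Poisson regression with weighted
penalties \cite{ipr} and for general regularized likelihoods \cite{zl}. The proof
in \cite{osama} follows \cite{zl} and is the only one we know of for the theorem
as stated. It compares the in-sample and out-of-sample divergences at two
parameter vectors and bounds the difference using a dual norm. The dual norm is
then controlled by Hoeffding's inequality \cite{hoeffding}, which is quoted, and
a union bound.

In this paper, we prove the theorem from first principles. The proof has the
following features:
\begin{itemize}
\item its deterministic part is one chain of three inequalities,
\item its probabilistic part is one application of Markov's inequality, with no
moment generating function to estimate and no parameter to optimize,
\item it needs the basis functions to be bounded only in mean square, so that a
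change of scale removes the smallest weight from the probability bound for the
weights recommended in \cite{osama}.
\end{itemize}
The gain lies in the economy of the argument, and its ingredients are known.
The linearity of the noise term is used in \cite{rigollet,zl,osama} and
\cite[sec.~3]{paik}, and the coordinatewise condition \eqref{eq:event} below
appears in \cite{ipr}. Bounding an exponential by its chord is the step
underlying \cite{hoeffding}. Multiplying the chords and averaging the product
goes back at least to Azuma \cite{azuma}, and such products are the betting
payoffs of \cite{vovk,wsr}.

\emph{Notations:} We write $\En[a]=n^{-1}\sum_{i=1}^n a_i$ for an average over
the sample and $\|\wvec\odot\pvec\|_1=\sum_k w_k|\theta_k|$ for the weighted
$\ell_1$ norm.

\section{Problem formulation}

We use the setting of \cite{osama}. Space is divided into $R$ regions, and the
data are $n$ independent pairs $(r_i,y_i)$, each consisting of a region index and
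a count in $\{0,\dots,Y\}$. The distribution $p(y|r)$ is arbitrary. We condition
on $\rvec=(r_1,\dots,r_n)$ throughout, so that only $\yvec=(y_1,\dots,y_n)$ is
random.

The model $p_{\pvec}(y|r)$ is Poisson with mean $\exp(\basis^\T(r)\pvec)$, where
$\pvec\in\mathbb{R}^R$. In \cite{osama} the components of $\basis$ are b-splines
with values in $[0,1]$. We need only the consequence
\begin{equation}\label{eq:basis}
\En[\phi_k^2(r)]\le 1,\qquad k=1,\dots,R.
\end{equation}
Out-of-sample accuracy is measured by
\begin{equation}\label{eq:loss}
\loss(\pvec)=\frac1n\E_{\yvec|\rvec}
\left[\ln\frac{p(\yvec|\rvec)}{p_{\pvec}(\yvec|\rvec)}\right],
\end{equation}
and the learned model is any
\begin{equation}\label{eq:criterion}
\pvecemp\in\argmin_{\pvec}\;-n^{-1}\ln p_{\pvec}(\yvec|\rvec)
+n^{-\gamma}\|\wvec\odot\pvec\|_1 .
\end{equation}
The weights may depend on $\rvec$ but not on $\yvec$. We take
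$w_o=\min_k w_k>0$, since the guarantee is vacuous when $w_o=0$. The criterion is
then continuous and at least $n^{-\gamma}w_o\|\pvec\|_1$, so its minimum is
attained. Our goal is to compare $\pvecemp$ with a minimizer $\pvecbest$ of
\eqref{eq:loss}.

\section{Proof method}

We first state the guarantee and prove it. We then compare the argument with the
original one.

\subsection{Out-of-sample guarantee}

\begin{theorem}\label{thm}
Let $\gamma\in(0,\frac12)$. With probability at least
\[
\max\Big(0,\;1-2R\exp\Big\{-\frac{w_o^2\,n^{1-2\gamma}}{2Y^2}\Big\}\Big),
\]
every solution of \eqref{eq:criterion} satisfies
\begin{equation}\label{eq:main}
\boxed{\loss(\pvecemp)\le\loss(\pvec)+2n^{-\gamma}\|\wvec\odot\pvec\|_1
\quad\text{for all }\pvec\in\mathbb{R}^R.}
\end{equation}
\end{theorem}

Taking $\pvec=\pvecbest$ gives \cite[thm.~1]{osama}. For fixed weights, averaging
over $\rvec$ shows that the same probability bound holds unconditionally.

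The weights recommended in \cite{osama} are $w_k=\sqrt{\En[\phi_k^2(r)]}$. For
these, replace $\phi_k$ by $\phi_k/w_k$ and $\theta_k$ by $w_k\theta_k$. The
models and the value of the penalty are unchanged, \eqref{eq:basis} holds with
equality, and all weights become $1$. Theorem~\ref{thm} therefore gives
\eqref{eq:main} with probability at least
\[
1-2R\exp\Big\{-\frac{n^{1-2\gamma}}{2Y^2}\Big\}.
\]
This removes the factor $w_o^2$, which is small whenever the support of some
b-spline contains only a small fraction of the samples.

\subsubsection{Proof of theorem}

Let $\rho=n^{-\gamma}$ and
\[
u_i=\frac{y_i-\E[y|r_i]}{Y},\qquad g_k=Y\,\En[u\,\phi_k(r)].
\]
The $u_i$ are independent, have mean zero and lie in $[-1,1]$.

\medskip\noindent\textbf{Absorbing the noise into the penalty.}
Up to terms free of $\pvec$, the first term of \eqref{eq:criterion} is
$\En[e^{\basis^\T(r)\pvec}-y\,\basis^\T(r)\pvec]$, and $\loss(\pvec)$ is the same
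expression with $\E[y|r]$ in place of $y$. Hence $\pvecemp$ minimizes $\loss+P$,
where
\[
P(\pvec)=\sum_{k=1}^R\big(\rho w_k|\theta_k|-g_k\theta_k\big).
\]
Suppose that
\begin{equation}\label{eq:event}
|g_k|\le\rho w_k\quad\text{for all }k.
\end{equation}
Then the $k$th term of $P(\pvec)$ lies between $0$ and $2\rho w_k|\theta_k|$, and
\eqref{eq:main} follows:
\begin{equation}\label{eq:chain}
\loss(\pvecemp)\;\le\;\loss(\pvecemp)+P(\pvecemp)
\;\le\;\loss(\pvec)+P(\pvec)
\;\le\;\loss(\pvec)+2\rho\|\wvec\odot\pvec\|_1 .
\end{equation}

\medskip\noindent\textbf{Probability of failure.}
Let $a=\rho w_o/Y$ and consider the following polynomial in $u_1,\dots,u_n$:
\begin{equation}\label{eq:poly}
M=\sum_{k=1}^R\;\sum_{s=\pm1}\;\prod_{i=1}^n
\Big(1+u_i\tanh\big(sa\phi_k(r_i)\big)\Big).
\end{equation}
In each product the factors are positive, independent and of mean one, so
$\E[M]=2R$. For $|u|\le1$ and real $t$, we have
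\begin{equation}\label{eq:chord}
e^{tu}\le\tfrac{1+u}{2}\,e^{t}+\tfrac{1-u}{2}\,e^{-t}
=(1+u\tanh t)\cosh t\le(1+u\tanh t)\,e^{t^2/2},
\end{equation}
by convexity and a comparison of power series, using $(2j)!\ge2^jj!$.

If \eqref{eq:event} fails, then $sg_k>aY$ for some $k$ and $s$. Keeping only that
product in \eqref{eq:poly}, and applying \eqref{eq:chord} and then
\eqref{eq:basis}, we get
\[
M\ge\exp\Big\{\frac{na\,sg_k}{Y}-\frac{na^2}{2}\En[\phi_k^2(r)]\Big\}
\ge e^{na^2/2}.
\]
By Markov's inequality, this has probability at most $2Re^{-na^2/2}$. Since
$na^2=w_o^2n^{1-2\gamma}/Y^2$, the theorem is proved. \hfill$\square$

\subsection{Comparison with the original proof}

Table~\ref{tab} shows what replaces each part of the proof in \cite{osama}.
Because $\pvecemp$ exactly minimizes the out-of-sample divergence plus a penalty,
no error term involving $\pvecemp-\pvecbest$ arises, and no dual norm is needed
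to split one. Because the mean of $M$ is exact, the only analytic estimate is the
scalar inequality \eqref{eq:chord}.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.52\linewidth}p{0.38\linewidth}}
\toprule
Proof in \cite{osama} & Present proof\\
\midrule
In-sample divergence, its gap to $\loss$, and the difference of the gaps at
$\pvecemp$ and $\pvecbest$ & $\pvecemp$ minimizes $\loss+P$\\[2pt]
Dual norm, its evaluation, and two H\"older inequalities
& $0\le P(\pvec)\le2\rho\|\wvec\odot\pvec\|_1$\\[2pt]
Hoeffding's inequality (quoted), De Morgan's law and the union bound
& $\E[M]=2R$, \eqref{eq:chord} and Markov's inequality\\
\bottomrule
\end{tabular}
\caption{Steps in the two proofs.}
\label{tab}
\end{table}

An exponential estimate of some kind cannot be avoided. We show in the appendix
that, for certain data distributions, the guarantee at $\pvecbest$ is equivalent
to \eqref{eq:event}. Any proof of the theorem thus also proves a Gaussian-type
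tail bound for coin tossing.

\section{Conclusion}

We have given a self-contained proof of the out-of-sample guarantee of
\cite{osama} with its original constants. The learned model minimizes the true
divergence plus a random penalty, and a polynomial of mean $2R$ is exponentially
large whenever that penalty can be negative. The bound holds for all comparison
models at once, and for the recommended weights its probability does not depend
on the smallest weight.

\begin{thebibliography}{99}

\bibitem{azuma} K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association},
58(301):13--30, 1963.

\bibitem{ipr} S.~Ivanoff, F.~Picard and V.~Rivoirard. Adaptive Lasso and
group-Lasso for functional Poisson regression. \emph{Journal of Machine Learning
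Research}, 17, 2016. arXiv:1412.6966.

\bibitem{klt} V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov. Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{Annals of Statistics}, 39(5):2302--2329, 2011.

\bibitem{lyg} J.~Lederer, L.~Yu and I.~Gaynanova. Oracle inequalities for
high-dimensional prediction. \emph{Bernoulli}, 25(2), 2019. arXiv:1608.00624.

\bibitem{osama} M.~Osama, D.~Zachariah and P.~Stoica. Prediction of spatial point
processes: regularized method with out-of-sample guarantees. \emph{Advances in
Neural Information Processing Systems}, 32, 2019. arXiv:2007.01592.

\bibitem{paik} S.~Paik, K.~Zhou, M.~Telgarsky and R.~J. Tibshirani. Basic
inequalities for first-order optimization with applications to statistical risk
analysis. arXiv:2512.24999.

\bibitem{rigollet} P.~Rigollet. Kullback--Leibler aggregation and misspecified
generalized linear models. \emph{Annals of Statistics}, 40(2):639--665, 2012.

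\bibitem{vovk} V.~Vovk. Hoeffding's inequality in game-theoretic probability.
arXiv:0708.2502, 2007.

\bibitem{wsr} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random
variables by betting. \emph{Journal of the Royal Statistical Society, Series B},
86(1):1--27, 2024.

\bibitem{zl} R.~Zhuang and J.~Lederer. Maximum regularized likelihood estimators:
a general prediction theory and applications. \emph{Stat}, 7(1), 2018.
arXiv:1710.02950.

\end{thebibliography}

\section*{Appendix}

\subsection*{Necessity of a tail bound}

This appendix is not used in the proof of Theorem~\ref{thm}. Suppose that
$\E[y|r]=1$ in every region. Then
\[
\loss(\pvec)-\loss(\mathbf 0)
=\En\big[e^{\basis^\T(r)\pvec}-1-\basis^\T(r)\pvec\big]\ge0,
\]
with equality only if $\basis^\T(r_i)\pvec=0$ for all $i$. We may therefore take
$\pvecbest=\mathbf 0$, and the guarantee at $\pvecbest$ reads
$\loss(\pvecemp)\le\loss(\mathbf 0)$. By \eqref{eq:chain}, it is implied by
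\eqref{eq:event}.

Conversely, suppose that it holds. Then $\basis^\T(r_i)\pvecemp=0$ for all $i$,
so $\sum_kg_k\widehat\theta_k=0$ and $P(\pvecemp)\ge0=P(\mathbf 0)$. Hence
$\mathbf 0$ also minimizes $\loss+P$. The gradient of $\loss$ vanishes at
$\mathbf 0$, so the one-sided derivatives of $\loss+P$ there, in the two
directions of the $k$th axis, are $\rho w_k\mp g_k$. Both must be nonnegative,
which is \eqref{eq:event}.

In particular, let $R=1$, $\phi_1\equiv1$, $Y=2$ and $w_1=\epsilon n^{\gamma}$
with $\epsilon>0$, and let $y$ be uniform on $\{0,2\}$. The theorem then says that
the average of $n$ independent fair signs exceeds $\epsilon$ in absolute value
with probability at most $2e^{-n\epsilon^2/8}$.

\end{document}
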